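# Anscombe wavelet smoothing of Poisson data with vanishing intensities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard way to smooth Poisson counts is to take square roots, threshold the wavelet coefficients and transform back. The square root of a smooth intensity can have kinks at its zeros, and earlier optimality results exclude such intensities. We determine what the kinks cost in mean squared error. The intensities are bounded, periodic, non-negative functions in a Besov ball $B^\alpha_{p,q}$ on $[0,1)^d$, with $\alpha>d(1/p-1/2)_+$, and the wavelets have more than $\alpha$ vanishing moments. For $d\le3$, the Anscombe estimator with suitable thresholds and the exact mean inverse attains the minimax rate for every such $\alpha$. This holds without logarithmic loss, uniformly over all grid sizes and all exposures of at least one per pixel. For $d\ge4$ the same is true when $\alpha<5d/(2d-6)$. Above this value uniform optimality fails for every shrinkage rule, because at certain exposures the risk is at least of order $n^{-5/(d+2)}$, where $n$ is the total exposure. We also show that Haar-Fisz preprocessing, at certain high exposures, limits shrinkage with four or more vanishing moments to the rate $n^{-6/7}$, even for a smooth positive curve. The main tool is a multiscale count of the places where a square root loses regularity.

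**Keywords:** Wavelet, Poisson count data, variance stabilisation, Anscombe transform, Haar-Fisz, Besov space, minimax rate

## 1 Introduction

Wavelet thresholding works best when the signal has few large coefficients and the noise has constant variance. Poisson counts lack the second property. The Anscombe (1948) transform approximately restores it, and its combination with wavelet shrinkage (Donoho, 1993) and an unbiased inverse (Mäkitalo and Foi, 2011) is widely used for photon-limited data.

Stabilisation also changes the signal. Jansen (2006), who was concerned with data containing both low and high counts, raised this objection against two competitors of his conditional variance stabilisation. The Anscombe method relies on the regularity of $\sqrt f$, although the model describes the regularity of the intensity $f$. For the Haar-Fisz method (Fryzlewicz and Nason, 2004), he asked whether smoothness survives the preprocessing. He also proposed maximum risk over Besov balls as the criterion for further theory. This paper examines both objections under that criterion.

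Existing theory for square root methods avoids the difficulty by assumption. Brown, Cai, Zhang, Zhao and Zhou (2010) and Brown, Cai and Zhou (2010) obtain Besov rates in one dimension for functions bounded away from zero. In that case $f$ and $\sqrt f$ are equally smooth.

The closest work is by Ray and Schmidt-Hieber (2016, 2017). They allow zeros and obtain pointwise rates for thresholding in the univariate white noise model with drift $2\sqrt f$. They assume Hölder smoothness $\alpha$ and the flatness condition $|f^{(k)}|\le Cf^{1-k/\alpha}$ for $k<\alpha$. For $\alpha>2$ this excludes an ordinary quadratic zero.

A third line of research thresholds the coefficients of the untransformed data with estimated variances (Jansen, 2006; Fryzlewicz, 2008; Reynaud-Bouret and Rivoirard, 2010). It leaves open whether stabilising first loses anything.

We assume neither a positive lower bound nor flatness. For periodic intensities and squared error loss, the findings are as follows.

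1. For signals, images and volumes ($d\le3$), the Anscombe method with enough vanishing moments loses nothing in rate. This holds at every smoothness $\alpha>d(1/p-1/2)_+$, uniformly over exposures of at least one per pixel.
2. For $d\ge4$, this uniform optimality holds below $\alpha=5d/(2d-6)$ and fails above it. In the latter case we find the worst-case rate up to a logarithm.
3. For Haar-Fisz smoothing, uniform optimality already fails for positive curves when $\alpha>3$.

A heuristic explains the number three. Suppose that $f$ vanishes quadratically on a hypersurface. At scale $h$, the kink of $\sqrt f$ affects about $h^{1-d}$ coefficients. Each costs $1/n$ on the stabilised scale, and transforming back multiplies this cost by the local intensity $h^2$. The total is $h^{3-d}/n$, which stays of order at most $1/n$ exactly when $d\le3$.

The proof must show that no Besov function behaves worse than this, whatever its zeros and near-zeros look like. Results on first derivatives of roots (Glaeser, 1963; Lions and Villani, 1995; Ghisi and Gobbino, 2013) do not suffice, since we need arbitrary smoothness and a weight given by $f$ itself. Our estimate is related in spirit to the Besov bounds for $|f|$ of Bourdaud and Meyer (1991) and Oswald (1992).

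Section 2 describes the model and the estimator. Section 3 states the risk bounds. Section 4 analyses the wavelet coefficients of a square root. The proofs are collected in an appendix.

## 2 The Anscombe estimator

### 2.1 Definitions

Divide $[0,1)^d$ into $2^{Jd}$ equal pixels, with $J\ge1$, and let $\bar f_k$ be the average of a periodic function $f\ge0$ over pixel $k$. We observe independent counts
$$X_k\sim\text{Poisson}(\lambda_k),\qquad \lambda_k=T\bar f_k .$$
Here $T\ge1$ is the *exposure*, and $n=T2^{Jd}$ is the total exposure. Since $T$ may be large and $f$ may vanish, the dynamic range is unrestricted.

Let $\nu$ put mass $2^{-Jd}$ on each pixel centre. Norms and inner products of pixel arrays refer to $\nu$. Arrays and $\nu$ are extended periodically where needed. The loss is
$$\|\hat f-\bar f\|^2=2^{-Jd}\sum_k(\hat f_k-\bar f_k)^2 .$$

The estimator uses a periodic, orthonormal, tensor product discrete wavelet transform, with finite filters and $N\ge1$ vanishing moments. The basis consists of the constant and of $2^d-1$ wavelets $\psi$ for each dyadic cube of side $2^{-j}$, $0\le j<J$. We call $j$ the level. We assume that $\|\psi\|_\infty\le C2^{jd/2}$ uniformly in $J$. This holds for the Haar and Daubechies filters (Daubechies, 1992).

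Let $0<p,q\le\infty$, $R>0$ and $\alpha>d(1/p-1/2)_+$. The class $\mathcal B$ consists of the periodic functions with $0\le f\le R$ and
$$\Big\|\big(2^{j(\alpha+d/2-d/p)}\|v_j\|_{\ell_p}\big)_{j\ge0}\Big\|_{\ell_q}\le R .$$
Here $v_j$ is the vector of level $j$ coefficients of $f$ in a fixed, periodised, compactly supported orthonormal wavelet basis with more than $\max(N,\alpha)$ continuous derivatives.

Constants, including those in $\lesssim$ and $\asymp$, may depend on $d$, the class, the wavelets and the threshold constant $\kappa$ below. They never depend on $f$, $J$ or $T$.

Put $m(\lambda)=E\sqrt{X+3/8}$ for $X\sim\text{Poisson}(\lambda)$. This is an entire function of $\lambda$. Define
$$F=\bar f+1/T,\qquad \Gamma(v)=T^{-1/2}m(Tv-1)\quad(v>0).$$
The stabilised data $y_k=T^{-1/2}\sqrt{X_k+3/8}$ have mean $g=\Gamma(F)$. The first lemma says that $\Gamma$ behaves like a square root, uniformly in $T$.

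**Lemma 1.** *For $1\le k\le N$ and $v>0$,*
$$|\Gamma^{(k)}(v)|\lesssim v^{1/2-k}. \tag{1}$$
*Moreover, $\Gamma'(v)\gtrsim v^{-1/2}$ for $v\ge1/T$. There is an absolute constant $c>0$ such that, whenever $\|\psi\|=1$ and $u>0$,*
$$P\big(|\langle y-g,\psi\rangle|>u/\sqrt n\big)\le2e^{-cu^2}.$$

### 2.2 Thresholding and reconstruction

The estimator is computed in four steps.

1. Compute $y$ and its wavelet coefficients $w_\psi=\langle y,\psi\rangle$.
2. Apply hard or soft thresholding at level $j$, with threshold $\sigma_j=\kappa\sqrt{b_j/n}$. Keep the coefficient of the constant.
3. Invert the wavelet transform to obtain $\hat g$.
4. Set $\hat f=T^{-1}m^{-1}\big(\max\{\sqrt T\,\hat g,\ m(0)\}\big)$, where $m^{-1}$ is the inverse of $m$ on $[0,\infty)$.

Step 4 is the exact unbiased inverse of Mäkitalo and Foi (2011). The constant $\kappa$ is any number above a value that depends only on $d$. We consider two choices of $b_j$:
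$$\text{(U)}\quad b_j=J;\qquad\qquad \text{(L)}\quad b_j=1+(j-j_0)_+,\quad j_0=\Big\lceil\frac{\log_2n}{2\alpha+d}\Big\rceil .$$
Choice (U) is a multiple of the universal threshold (Donoho and Johnstone, 1994) and does not use the class. Choice (L) is the level dependent rule of Delyon and Juditsky (1996).

## 3 Maximum risk over Besov balls

### 3.1 Upper bounds

The benchmark is
$$\rho=\min\{n^{-2\alpha/(2\alpha+d)},\ 1/T\}.$$
The second term applies when the grid is so coarse that smoothing cannot improve the rate. The following bound is standard.

**Proposition 1.** *Every estimator satisfies $\sup_{f\in\mathcal B}E\|\hat f-\bar f\|^2\gtrsim\rho$.*

Define the critical smoothness by
$$\alpha_*=\infty\quad(d\le3),\qquad\qquad \alpha_*=\frac{5d}{2d-6}\quad(d\ge4).$$

**Theorem 1.** *Let $d(1/p-1/2)_+<\alpha<N$, and let $\mathcal R=\sup_{f\in\mathcal B}E\|\hat f-\bar f\|^2$ be the maximum risk of the estimator of Section 2.2. The following bounds hold for all $J\ge1$ and $T\ge1$.*

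1. *If $\alpha<\alpha_*$, then $\mathcal R\lesssim\rho$ with thresholds (L), and $\mathcal R\lesssim(J/n)^{2\alpha/(2\alpha+d)}$ with thresholds (U).*
2. *If $\alpha>\alpha_*$, then $\mathcal R\lesssim(J/n)^{5/(d+2)}$ with thresholds (U). If $\alpha=\alpha_*$, this holds with an additional factor $J^{12}$.*

Note that $J\le\log_2n$. For fixed $T$, the function $\Gamma$ has bounded derivatives on the range of $F$. The substance of the theorem is that the bounds stay uniform as $T$ grows and $g$ approaches $\sqrt f$.

Dependence on $\alpha$ can be removed by the usual hold-out argument. Split each count by fair binomial thinning as $X_k=X_k'+X_k''$. From $X'$, with exposure $T/2$, compute the estimators of type (L) for $j_0=0,\dots,J$, and truncate them at $R$. Select the one closest to $2X''/T$ in the norm $\|\cdot\|$.

**Corollary 1.** *Let $T\ge2$ and $d(1/p-1/2)_+<\alpha<\min(N,\alpha_*)$. The selected estimator, which does not use $\alpha$, $p$ or $q$, has maximum risk $\lesssim\rho$ over $\mathcal B$.*

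### 3.2 Dimensions above three

A *shrinkage rule* replaces each wavelet coefficient by a number between zero and its observed value. That number may depend on all the data, and even on $f$. Thus data driven thresholds, block thresholds and oracle shrinkage are all included.

**Theorem 2.** *Use any shrinkage rule in Step 2. For all sufficiently large $J$ and all $T\ge4^J$, there is an infinitely differentiable $f\in\mathcal B$ with*
$$E\|\hat f-\bar f\|^2\gtrsim2^{-J}T^{-2}.$$
*For $T=4^J$, the right-hand side equals $n^{-5/(d+2)}$.*

We have $5/(d+2)<2\alpha/(2\alpha+d)$ exactly when $\alpha>\alpha_*$. Hence the value $\alpha_*$ and the exponent in part 2 of Theorem 1 are both sharp.

### 3.3 The Haar-Fisz method

Let $d=1$. For a dyadic interval $I$ of at least two pixels, let $s_I$ be the mean count. Let $d_I$ be half the difference between the mean counts on its left and right halves. Let $H_I$ equal $1$ on the left half, $-1$ on the right half, and zero elsewhere. The Haar-Fisz transform is
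$$U=s_{[0,1)}+\sum_I\varphi_IH_I,\qquad \varphi_I=d_I/\sqrt{s_I},$$
with $0/0=0$.

The method shrinks the wavelet coefficients of $U$. From the Haar expansion of the result, it reads off values $\hat\varphi_I$ and an overall mean, which is truncated at zero. It then recursively assigns the means $(\hat s_I\pm\hat\varphi_I\sqrt{\hat s_I})_+$ to the halves of $I$. The pixel values $\hat\lambda_k$ give $\hat f=\hat\lambda/T$.

**Theorem 3.** *Let $d=1$, $N\ge4$ and $T=2^{6J}$. There is a fixed, strictly positive, infinitely differentiable $f\in\mathcal B$ such that, for every shrinkage rule and all sufficiently large $J$, the Haar-Fisz estimator satisfies*
$$E\|\hat f-\bar f\|^2\gtrsim n^{-6/7}.$$

For $3<\alpha<N$, the Anscombe estimator with the same wavelets and the same data attains the faster rate $n^{-2\alpha/(2\alpha+1)}$.

## 4 Wavelet coefficients of a square root

### 4.1 Local polynomial fits

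Fix an integer $K\ge N$ so large that, before periodisation, the wavelets of a dyadic cube $Q$ are supported in its concentric enlargement $Q^\circ$ by the factor $K$. Let $Q^*$ be the enlargement by the factor $20K$. Both enlargements are closed. If $Q$ has level $j$, write $Q=Q_j\subset Q_{j-1}\subset\dots\subset Q_0$ for its ancestors. Their enlargements are nested too.

Let $P_Q$ be the least squares fit to $F$ in $L^2(Q^*,\nu)$ by a polynomial of degree less than $N$. Let $\varepsilon_Q$ be the root mean square error of this fit. For the top cube $Q_0$, we add $\|F\|_\infty$ to that error. Put
$$\mu_Q=\sup_{Q^*}|P_Q|,\qquad M_Q=\mu_Q+\varepsilon_Q,\qquad o_Q=2^{jd/2}\max_\psi|\langle\Gamma(F),\psi\rangle|,$$
where the maximum is over the wavelets of $Q$. Thus $\varepsilon_Q$ measures the roughness of $F$, $M_Q$ its size, and $o_Q$ the roughness of the stabilised signal.

Smoothness enters only through the following familiar estimate.

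**Lemma 2.** *Let $S_i(t)=\sum(2^{-id/2}\varepsilon_Q)^t$, summed over the cubes of level $i$. If $f\in\mathcal B$, $\alpha<N$ and $0<t\le\min(p,2)$, then*
$$S_i(t)\lesssim2^{-i\gamma_0(t)},\qquad\gamma_0(t)=t(\alpha+d/2)-d .$$

### 4.2 Valleys

A cube $Q$ of level $l\ge1$ is called a *valley* if
$$4^{-l}\sup_{Q^*}|D^2P_Q|\ge c_1\mu_Q>0 .$$
The small constant $c_1$ is fixed in the proof of the next lemma. In a valley the intensity is low compared with its curvature, as it is near a quadratic zero.

The next lemma attributes every coefficient of $\Gamma(F)$ either to roughness of $F$ or to a valley. Non-negativity of $F$ is essential here.

**Lemma 3.** *For every cube $Q$ of level $j$ we have $o_Q^2\lesssim M_Q\lesssim\|F\|_\infty$. In addition, at least one of the following holds.*

*(a) For some $i\le j$, $\ \sqrt{M_Q}\,o_Q\lesssim2^{-N(j-i)}\varepsilon_{Q_i}$.*

*(b) Some $Q_l$, with $l\le j$, is a valley for which $M_Q\lesssim\mu_{Q_l}$ and $\sqrt{M_Q}\,o_Q\lesssim2^{-N(j-l)}\mu_{Q_l}$.*

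The central estimate charges each valley to the roughness of $F$ on one of its ancestors. The valleys charged to a given ancestor are, in total, no worse than those along a single hypersurface of quadratic zeros. Write $\omega_{i,l}=(1+\min(i,l-i))^2$.

**Lemma 4.** *Each valley $Q$ of level $l$ can be assigned a level $i(Q)\in\{0,\dots,l\}$ with the following property. For every $s>0$ and every cube $S$ of level $i\le l$,*
$$\sum\mu_Q^s\le C_s\,2^{(l-i)(d-1)}\big(\omega_{i,l}\,4^{-(l-i)}\varepsilon_S\big)^s,$$
*where the sum is over the valleys $Q\subset S$ of level $l$ with $i(Q)=i$.*

Lemmata 2–4 also hold, with the same proofs, when $\nu$ is Lebesgue measure, $F=f$ and $\Gamma(v)=\sqrt v$. This gives a regularity result for square roots.

**Corollary 2.** *Let $f\in\mathcal B$, $\alpha<N$, $0<t\le\min(p,2)$ and $\alpha\ne2+1/t$. Let $\theta_j$ be the level $j$ coefficients of $\sqrt f$ in a periodised basis of bounded, compactly supported wavelets with $N$ vanishing moments. Then*
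$$\sup_j2^{j(s+d/2-d/(2t))}\|\theta_j\|_{\ell_{2t}}\lesssim1,\qquad s=\min\Big\{\frac\alpha2,\ 1+\frac1{2t}\Big\}.$$

For small $t$, the coefficients of $\sqrt f$ therefore have Besov smoothness $\alpha/2$, however large $\alpha$ is, even though $\sqrt f$ need not be differentiable.

## 5 Conclusions and further questions

Jansen's two objections have different answers. In at most three dimensions, the kinks created by the Anscombe transform do not affect the minimax rate in squared error, because they lie where the inverse transform contracts errors. From dimension four onwards they limit the smoothness that can be exploited uniformly in the exposure. The Haar-Fisz transform creates small jumps even where the intensity is smooth and large, and these can already cost a power of $n$ for curves.

The upper bound uses periodicity, which rules out intensities that reach zero linearly at a boundary. The lower bounds concern the stated exposures, and we have not determined the exact risk for every pair $(J,T)$ above the critical smoothness. The threshold constant and the logarithmic factor at $\alpha=\alpha_*$ have not been optimised.

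## Appendix: proofs

We use standard norm equivalences for polynomials of degree less than $N$.

- The supremum over $Q^*$ is comparable to the supremum over $Q$ and to the $\nu$-root mean square over $Q^\circ$. This is uniform in the level, since $Q^\circ$ contains a regular grid with at least $N$ points in each direction.
- Enlarging a cube by a factor $A\ge1$ increases the supremum by a factor at most $CA^{N-1}$.
- On a cube of side $h$, derivatives of order $k$ are at most $Ch^{-k}$ times the supremum.

If $S$ has level $r$ and $S'$ is one of its children, then $\varepsilon_{S'}\lesssim\varepsilon_S$. Comparing both fits with $F$ gives
$$\sup_{S^*}|D^k(P_{S'}-P_S)|\lesssim2^{rk}\varepsilon_S. \tag{2}$$
If $S'$ is instead a cube of level $r$ touching $S$, then (2) holds with $\varepsilon_S+\varepsilon_{S'}$ in place of $\varepsilon_S$. Finally, all derivatives of $P_{Q_0}$ are $\lesssim\varepsilon_{Q_0}$ on $Q_0^*$.

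**Proof of Lemma 1.** Let $a(x)=\sqrt{x+3/8}$ and let $\Delta$ be the forward difference. For $\lambda\ge0$ we have $m^{(k)}(\lambda)=E\Delta^ka(X)$, and $|\Delta^ka(x)|\lesssim(1+x)^{1/2-k}$. Also $E[\{(X+1)\cdots(X+k)\}^{-1}]\le\min(1,\lambda^{-k})$. Jensen's inequality gives
$$|m^{(k)}(\lambda)|\lesssim(1+\lambda)^{1/2-k},\qquad m'(\lambda)\ge\tfrac12(\lambda+11/8)^{-1/2}.$$
The first bound extends to $-1<\lambda<0$, where the derivatives of $m$ are bounded. Rescaling proves the claims about $\Gamma$.

The Poisson Chernoff exponent satisfies $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$. Hence $P(|\sqrt X-\sqrt\lambda|>u)\le2e^{-u^2}$. As $|a(X)-\sqrt X|\le1$, the variable $a(X)-m(\lambda)$ is sub-Gaussian with an absolute constant. The variable $\langle y-g,\psi\rangle$ is a linear combination of independent variables of this kind, with squared weights summing to $1/n$. □

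**Proof of Lemma 2.** By Hölder's inequality we may replace $p$ by $\min(p,2)$. Put $\beta=\alpha+d/2-d/p>0$.

Let $Q$ have level $i$. On the union of the pixels meeting $Q^*$, approximate $f$ by a Taylor polynomial, of degree less than $N$, of the part of its wavelet expansion with levels below $i$. Let $v_{r,Q}$ collect the level $r$ coefficients whose wavelets meet this set. The Lebesgue $L^2$ error is at most a constant times
$$\sum_{r\ge i}\|v_{r,Q}\|_{\ell_2}+\sum_{r<i}2^{-(i-r)(N+d/2)}\|v_{r,Q}\|_{\ell_2}.$$
Pixel averaging contracts this error and maps polynomials to sampled polynomials of the same degree. So for $i\ge1$ the display also bounds $2^{-id/2}\varepsilon_Q$, up to a constant. The case $i=0$ is immediate.

A coefficient occurs for $O(1)$ cubes $Q$ if $r\ge i$, and for $O(2^{(i-r)d})$ cubes otherwise. Since $p\le2$, the $\ell_p$ norm over $Q$ of the $r$th term is $\lesssim2^{-r\beta}$ in the first sum and $\lesssim2^{-i\beta}2^{-(i-r)(N-\alpha)}$ in the second. Summing, with the $p$-triangle inequality if $p<1$, gives $S_i(p)\lesssim2^{-ip\beta}$. Hölder's inequality gives the result for $t<p$. □

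**Proof of Lemma 3.** The bound $M_Q\lesssim\|F\|_\infty$ follows from norm equivalence. The mean of $F$ over $Q^\circ$ is $\lesssim M_Q$. By (1), $\Gamma$ extends continuously to zero, with
$$|\Gamma(v)-\Gamma(v')|\lesssim|\sqrt v-\sqrt{v'}| .$$
By the vanishing moments, $o_Q$ is at most a constant times the mean over $Q^\circ$ of $|\Gamma(F)-\pi|$, for any polynomial $\pi$ of degree less than $N$. Taking $\pi=\Gamma(0)$ gives $o_Q^2\lesssim M_Q$.

Write $P=P_Q$. Call $P$ *steady* on a cube $S$ if $0<\max_{S^\circ}P\le2\min_{S^\circ}P$. Let $l$ be the largest $r\le j$ such that $P$ is not steady on $Q_r$, with $l=0$ if there is none. Put $\mu=\sup_{Q_l^*}|P|$.

If $l<j$, steadiness on $Q_{l+1}$ implies $P\asymp\mu$ on $Q^\circ$. In all cases, therefore, $\mu\asymp\mu_Q$. We claim that
$$\sqrt{M_Q}\,o_Q\lesssim\varepsilon_Q+\mu2^{-N(j-l)}. \tag{3}$$
If $l=j$ or $\varepsilon_Q\ge\mu$, this follows from $o_Q^2\lesssim M_Q$.

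Otherwise $M_Q\asymp\mu$, and on $Q^\circ$ we have $|\Gamma(F)-\Gamma(P)|\lesssim|F-P|/\sqrt\mu$ and $|D^kP|\lesssim\mu2^{lk}$. By (1) and the chain rule, $|D^N(\Gamma\circ P)|\lesssim\sqrt\mu\,2^{lN}$ there. Taking for $\pi$ a Taylor polynomial of $\Gamma\circ P$ proves (3).

Let $\eta>0$ be a small constant. If $\varepsilon_{Q_r}\ge\eta\mu2^{-N(r-l)}$ for some $l\le r\le j$, then (3) gives (a). This covers $\mu=0$. It also covers $l=0$, because $\mu\lesssim\|F\|_\infty\le\varepsilon_{Q_0}$.

In the remaining case, $l\ge1$, $P$ is not steady on $Q_l$, and $\varepsilon_{Q_r}<\eta\mu2^{-N(r-l)}$ for $l\le r\le j$. By (2),
$$\sup_{Q_l^*}|P-P_{Q_l}|\lesssim\sum_{l\le r<j}2^{(N-1)(r-l)}\varepsilon_{Q_r}\lesssim\eta\mu. \tag{4}$$
Thus the root mean square of $F-P$ on $Q_l^*$ is $\lesssim\eta\mu$.

Suppose that $4^{-l}\sup_{Q_l^*}|D^2P|\le c_0\mu$. Then $P$ is within $Cc_0\mu$ of an affine function $A$ on $Q_l^*$. Since $F\ge0$, the negative part of $A$ has root mean square $\lesssim(c_0+\eta)\mu$ there.

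Consider the cube concentric with $Q_l^*$ and of half its side. Each of its points is a vertex of a cube of side $5K2^{-l}$, contained in $Q_l^*$, on which $A$ is no larger than at that point. Consequently $A+\zeta\mu\ge0$ on the half-size cube, with $\zeta=C(c_0+\eta)$.

Let $A_0$ be the central value of $A+\zeta\mu$. The linear part of $A$ is then at most $2A_0$ in absolute value on $Q_l^*$, and at most $A_0/10$ on $Q_l^\circ$. If $c_0$ and $\eta$ are small, the first bound gives $A_0\ge\mu/4$, and the second then shows that $P$ is steady on $Q_l$. This is a contradiction.

Hence $4^{-l}\sup_{Q_l^*}|D^2P|>c_0\mu$ for a fixed small $c_0$. Decrease $\eta$ if necessary. By (4), $\mu/2\le\mu_{Q_l}\le2\mu$, and $Q_l$ is a valley with $c_1=c_0/4$. Since $\varepsilon_Q<\mu2^{-N(j-l)}$, (3) gives (b). □

**Proof of Lemma 4.** Fix $l$ and note that $\sum_{r=0}^l1/\omega_{r,l}\le4$. Let $\eta>0$ be a new small constant. Define $i(Q)$ as the largest $r\le l$ such that
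$$\omega_{r,l}\,\varepsilon_{Q_r}\ge\eta\,4^{l-r}\mu_Q .$$
Such an $r$ exists when $\eta$ is small, because (2) gives
$$c_14^l\mu_Q\le\sup_{Q^*}|D^2P_Q|\lesssim\sum_{r\le l}4^r\varepsilon_{Q_r}.$$

Every valley in the sum thus has $\mu_Q\le\eta^{-1}\omega_{i,l}4^{-(l-i)}\varepsilon_S$. By summing over dyadic values of $\mu$, it suffices to show that at most $C2^{(l-i)(d-1)}$ of these valleys have $\mu\le\mu_Q<2\mu$. This is trivial for $i=l$.

For $i<l$, fix a child $S'$ of $S$, and let $\mathcal W$ be the family of these valleys inside $S'$. Put $P=P_{S'}$ and $a=4^l\mu$. By maximality of $i(Q)$,
$$\varepsilon_{Q_r}\le2\eta a\,4^{-r}/\omega_{r,l}\qquad(Q\in\mathcal W,\ i<r\le l). \tag{5}$$
Together with (2), this yields
$$\sup_{Q_r^*}|D^2(P_{Q_r}-P)|\lesssim\eta a\qquad(Q\in\mathcal W,\ i<r\le l). \tag{6}$$
The constants in the rest of the proof do not depend on $\eta$, provided that it is small.

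*The curvature of $P$ is large in each valley.* By (6) with $r=l$, we have $\sup_{Q^*}|D^2P|\ge c_1a/2$ for $Q\in\mathcal W$. A Hessian is determined by the second derivatives along a fixed finite set of unit directions. By norm equivalence and the derivative bound, there is therefore a constant $c_2>0$ with the following property. For each $Q\in\mathcal W$, one of these directions $e$ satisfies
$$|\partial_e^2P|\ge c_2a \tag{7}$$
on a subset of $Q$ of Lebesgue measure at least $c_22^{-ld}$.

*The gradient of $P$ changes little between valleys.* Let $x\in Q\in\mathcal W$ and $\tilde x\in\tilde Q\in\mathcal W$. We claim that
$$|\nabla P(x)-\nabla P(\tilde x)|\lesssim a\big(\eta|x-\tilde x|+2^{-l}\big). \tag{8}$$
Let $r$ be the largest integer in $[i+1,l]$ with $|x-\tilde x|_\infty\le2^{-r}$. Then $2^{-r}\lesssim|x-\tilde x|+2^{-l}$, and the cubes $Q_r$ and $\tilde Q_r$ coincide or touch.

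We have $|\nabla P_Q(x)|\lesssim2^l\mu=a2^{-l}$. Summing (2) over the levels from $r$ to $l-1$ and using (5) gives
$$|\nabla P_{Q_r}(x)|\lesssim a2^{-l}+\eta a2^{-r}.$$
The same bound holds for $\nabla P_{\tilde Q_r}(\tilde x)$. By (5) and the version of (2) for touching cubes, it also holds for $\nabla P_{Q_r}(\tilde x)$. Finally, by (6), the gradient of $P-P_{Q_r}$ changes by at most $C\eta a|x-\tilde x|$ between the two points. This proves (8).

*Counting.* On a line with direction $e$, the set (7) is a union of at most $2N$ intervals, and $\partial_e^2P$ has constant sign on each. If $x$ and $\tilde x$ lie in one such interval, the left side of (8) is at least $c_2a|x-\tilde x|$. For small $\eta$, this forces $|x-\tilde x|\lesssim2^{-l}$. This is the monotonicity argument behind van der Corput's sublevel set estimate.

Each line therefore meets the part of $\bigcup\mathcal W$ where (7) holds in a set of length $\lesssim2^{-l}$. Applying Fubini's theorem in $S'$ and summing over the directions gives
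$$c_22^{-ld}\,\#\mathcal W\lesssim2^{-l}2^{-i(d-1)}.$$
Hence $\#\mathcal W\lesssim2^{(l-i)(d-1)}$. □

**Proof of Theorem 1.**

*Step 1: reduction to a weighted sum.* Put $\hat F=\hat f+1/T$. Then $|\Gamma(\hat F)-\Gamma(F)|\le|\hat g-g|$. Lemma 1 gives $|\hat F^{1/2}-F^{1/2}|\lesssim|\hat g-g|$, so
$$(\hat f-\bar f)^2\lesssim F(\hat g-g)^2+(\hat g-g)^4. \tag{9}$$

For a wavelet of level $j$, write $\theta=\langle g,\psi\rangle$ and $z=w_\psi-\theta$, and let $\hat\theta$ be the thresholded coefficient. Distinguishing $|z|\le\sigma_j/2$ from its complement gives
$$|\hat\theta-\theta|\le3\min(|\theta|,\sigma_j)+3|z|\mathbf 1\{|z|>\sigma_j/2\}.$$

Let $e_j$ be the level $j$ part of $\hat g-g$. Wavelets of one level have bounded overlap, and $\int F\psi^2\,d\nu\lesssim M_Q$ for the wavelets of $Q$. Hence
$$\int(Fe_j^2+e_j^4)\,d\nu\lesssim\sum_{\psi\text{ of level }j}\big\{M_Q(\hat\theta-\theta)^2+2^{jd}(\hat\theta-\theta)^4\big\}.$$
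Now use $2^{jd}\theta^2\le o_Q^2\lesssim M_Q\lesssim1$, the inequality $2^{jd}\le n$, and the tail bound of Lemma 1. The expectation of the last display is at most a constant times
$$E_j=B_j(\sigma_j)+2^{jd}n^{-1}e^{-c'\kappa^2b_j},\qquad B_j(\sigma)=\sum_{Q\text{ of level }j}M_Q\min(2^{-jd}o_Q^2,\sigma^2),$$
where $c'>0$ is absolute. The coefficient of the constant contributes $O(1/n)$. By (9) and Minkowski's inequality in $L^2$ and $L^4$,
$$E\|\hat f-\bar f\|^2\lesssim\frac1n+\Big(\sum_{j<J}E_j^{1/4}\Big)^4. \tag{10}$$
Take $c'\kappa^2>d\log2$. The exponential terms then contribute $O(1/n)$ to (10) under (U), and $O(2^{j_0d}/n)=O(n^{-2\alpha/(2\alpha+d)})$ under (L).

*Step 2: splitting the weighted sum.* Define
$$\gamma_1(t)=t(N+d/2)-d,\qquad\gamma_2(t)=t(d+2)/2+3-d .$$
Give each cube of level $j$ one label $(i,l)$, with $i\le l\le j$. In case (a) of Lemma 3, use $(i,i)$. Otherwise use $(i(Q_l),l)$, where $Q_l$ is the valley in case (b). Let $B_{ilj}(\sigma)$ be the part of $B_j(\sigma)$ with label $(i,l)$. We show that, for each $0<t\le2$,
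$$B_{ilj}(\sigma)\lesssim\omega_{i,l}^2\,\sigma^{2-t}\,S_i(t)\,2^{-(l-i)\gamma_2(t)-(j-l)\gamma_1(t)}. \tag{11}$$
The labels do not depend on $t$, so $t$ may later be chosen separately for each term. We use the inequality $\min(u,v)\le u^{t/2}v^{1-t/2}$.

In case (a), a cube contributes at most a constant times
$$\min\big(2^{-jd}4^{-N(j-i)}\varepsilon_{Q_i}^2,\ \sigma^2\big)\le\sigma^{2-t}(2^{-id/2}\varepsilon_{Q_i})^t\,2^{-(j-i)t(N+d/2)}.$$
Each cube of level $i$ has $2^{(j-i)d}$ descendants of level $j$. This gives the bound (11) with $l=i$.

In case (b), write $\mu=\mu_{Q_l}$. All the cubes attached to the valley $Q_l$ together contribute at most a constant times
$$2^{(j-l)d}\min\big(2^{-jd}4^{-N(j-l)}\mu^2,\ \mu\sigma^2\big)\le\sigma^{2-t}\mu^{1+t/2}\,2^{-ltd/2}\,2^{-(j-l)\gamma_1(t)}.$$
Apply Lemma 4 with $s=1+t/2$, and use $\varepsilon_S^{1+t/2}\lesssim\varepsilon_S^t$. The valleys assigned to a cube $S$ of level $i$ satisfy
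$$\sum\mu^{1+t/2}2^{-ltd/2}\lesssim\omega_{i,l}^2\,(2^{-id/2}\varepsilon_S)^t\,2^{(l-i)(d-1-(2+t)-td/2)}.$$
The last exponent is $-(l-i)\gamma_2(t)$. This proves (11).

*Step 3: summation.* Put
$$\tau=\frac{2d}{2\alpha+d},\qquad t_*=\frac{2(d-3)}{d+2}.$$
These are the zeros of $\gamma_0$ and $\gamma_2$. Our assumptions give $\tau<\min(p,2)$ and $\gamma_1(\tau)>0$. Moreover, $\alpha<\alpha_*$ is equivalent to $\tau>t_*$. Below, $c$ denotes a positive constant.

Suppose that $\alpha<\alpha_*$. Choose $\zeta>0$ so small that $\tau\pm\zeta$ lie in $(0,\min(p,2))$ and that $\gamma_1,\gamma_2$ are positive at both points. Define the real number $i_0$ by $\sigma2^{i_0(\alpha+d/2)}=1$. Then
$$\sigma^{2-t}2^{-i\gamma_0(t)}=\sigma^{2-\tau}2^{-(t-\tau)(\alpha+d/2)(i-i_0)}.$$
Take $t=\tau+\zeta$ if $i\ge i_0$, and $t=\tau-\zeta$ otherwise. Lemma 2, (11) and $\omega_{i,l}\le(1+l-i)^2$ give
$$B_{ilj}(\sigma)\lesssim\sigma^{2-\tau}\,2^{-c(|i-i_0|+(l-i)+(j-l))}. \tag{12}$$
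Therefore $(\sum_{i,l,j}B_{ilj}(\sigma)^{1/4})^4\lesssim\sigma^{2-\tau}=(\sigma^2)^{2\alpha/(2\alpha+d)}$. With $\sigma^2=\kappa^2J/n$, (10) proves the claim for (U).

For (L), take $\sigma^2=\kappa^2/n$, so that $i_0=j_0+O(1)$. We have $B_j(\sigma_j)\le b_jB_j(\sigma)$ and $b_j\lesssim(1+|i-i_0|)(1+j-i)$. The geometric decay in (12) absorbs this factor, so $\mathcal R\lesssim n^{-2\alpha/(2\alpha+d)}$. If $1/T$ is the smaller term in $\rho$, then $J\le j_0$ and every $b_j$ equals one. In that case $E_j\lesssim2^{jd}/n$, and (10) gives $\mathcal R\lesssim1/T$.

Suppose that $\alpha>\alpha_*$, so that $\tau<t_*<2$. Choose $\zeta>0$ with $\tau<t_*-\zeta$ and $t_*+\zeta<2$. For $t=t_*\pm\zeta$ we have $\gamma_1(t)>0$ and $S_i(t)\lesssim2^{-ci}$. The latter follows from Lemma 2, using $S_i(t)\le S_i(p)^{t/p}$ if $t>p$.

Define $k_0$ by $\sigma2^{k_0(d+2)/2}=1$. Then
$$\sigma^{2-t}2^{-(l-i)\gamma_2(t)}=\sigma^{2-t_*}2^{-(t-t_*)(l-i-k_0)(d+2)/2}.$$
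Choose the sign of $t-t_*$ to agree with that of $l-i-k_0$, and use $\omega_{i,l}\le(1+i)^2$. This gives
$$B_{ilj}(\sigma)\lesssim\sigma^{2-t_*}\,2^{-c(i+|l-i-k_0|+(j-l))}.$$
The fourth roots are again summable. Since $2-t_*=10/(d+2)$, the claim follows from (10).

Finally, if $\alpha=\alpha_*$, take $t=\tau=t_*$. Then $B_{ilj}(\sigma)\lesssim J^4\sigma^{2-t_*}2^{-c(j-l)}$. There are at most $J^2$ pairs $(i,l)$, so (10) gives the bound with the factor $J^{12}$. □

**Proof of Corollary 2.** By Lemma 3, $o_Q^2\lesssim\sqrt{M_Q}\,o_Q$. By Lemma 2, $2^{-id}\sum\varepsilon_S^t\lesssim2^{-it\alpha}$, summed over level $i$. Use the labels of Step 2 above, and apply Lemma 4 with exponent $t$. This gives
$$2^{-jd}\sum_{Q\text{ of level }j}o_Q^{2t}\lesssim\sum_{i\le l\le j}\omega_{i,l}^t\,2^{-it\alpha-(l-i)(1+2t)-(j-l)Nt}.$$
If $t\alpha<1+2t$, bound $\omega_{i,l}$ by $(1+l-i)^2$. If $t\alpha>1+2t$, bound it by $(1+i)^2$. Since $N>\alpha$, the sum is in both cases $\lesssim2^{-j\min(t\alpha,1+2t)}=2^{-2jts}$. The coefficients of $Q$ are at most $2^{-jd/2}o_Q$ in absolute value, which proves the claim. □

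**Proof of Proposition 1.** Let $r=\min(J,j_0)$ and $a=c(2^{rd}/n)^{1/2}$, so that $a\lesssim c2^{-r\alpha}$. Start from the constant $R/2$. In each cube of level $r$, either add or omit a rescaled smooth non-negative bump of height $a$. For small $c$, all these functions belong to $\mathcal B$.

Changing one bump changes the law of the data by a Kullback-Leibler divergence $\lesssim na^22^{-rd}=c^2$. It changes $\bar f$ by a squared norm $\gtrsim a^22^{-rd}$. Assouad's lemma (Tsybakov, 2009) gives a maximum risk $\gtrsim a^2\asymp\rho$. □

**Proof of Corollary 1.** The arrays $X'$ and $X''$ are independent Poisson samples with exposure $T/2\ge1$. By Theorem 1, one candidate has risk $\lesssim\rho$, and truncation does not increase it.

Let $\xi=2X''/T-\bar f$. For a candidate with error $u$, the selection criterion is $\|u\|^2-2\langle u,\xi\rangle+\|\xi\|^2$. We have $|u|\le R$. Conditionally on $X'$, the Poisson moment generating function gives
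$$\log Ee^{sn\langle u,\xi\rangle}\le2s^2nR\|u\|^2\qquad(|s|\le1/(2R)).$$
Taking $s=\pm1/(8R)$ shows that $2|\langle u,\xi\rangle|\le\|u\|^2/2+16Rx/n$ with probability at least $1-2e^{-x}$. A union bound over the $J+1$ candidates shows that the selected estimator has risk at most three times the smallest risk, plus $C\log(J+1)/n$. The last term is $\lesssim\rho$, because $n\ge2^{Jd}$. □

**Proof of Theorem 2.** Take
$$f(x)=T^{-1}\big\{1+A4^J\sin^2(\pi(x_1-a))\big\},$$
where $A>0$ is a small constant and $a$ is the first coordinate of a pixel centre. For large $J$, this function lies in $\mathcal B$. Number the pixels in the first direction by their offset $k$ from $a$. For fixed $k$, as $J\to\infty$, the intensity tends to $1+A\pi^2(k^2+1/12)$. Let $u_k$ be the value of $m$ at this limit.

Let $(\phi_r)$ be the high-pass filter. We claim that $\sum_r\phi_ru_{k+r}\ne0$ for some $k\in\mathbb Z$. The variance of $\sqrt{X+3/8}$ is bounded, so $m(\lambda)-\sqrt\lambda\to0$ as $\lambda\to\infty$. Hence $u_{k+1}-u_k\to\pm\pi\sqrt A$ as $k\to\pm\infty$.

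If the claim failed, the second differences of $u$ would solve a nontrivial linear recurrence with constant coefficients on $\mathbb Z$, and would tend to zero at both ends. Such a solution is an exponential polynomial, and so must vanish. The first differences would then be constant, which is a contradiction.

Choose $a$ so that this filter position occurs in the decimated transform. Consider the finest level wavelets that are high-pass at this position in the first direction and low-pass in the others. There are $2^{(J-1)(d-1)}$ of them. Normalise them to have unit sum of squares. For large $J$, the corresponding coefficients of the array $(m(\lambda_k))$ are bounded away from zero. Each support contains a bounded number of pixels, on which $1\le\lambda_k\le C$.

With probability bounded away from zero, all the counts in a given support vanish. The observed coefficient is then zero, and it stays zero after shrinkage. Hence $|\sqrt T\hat g_k-m(\lambda_k)|\gtrsim1$ at some pixel of that support. Since $m$ is Lipschitz on $[0,\infty)$ and $\lambda_k\ge1$, it follows that $|T\hat f_k-\lambda_k|\gtrsim1$, whether or not Step 4 truncates.

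The supports have bounded overlap. Therefore
$$E\|\hat f-\bar f\|^2\gtrsim2^{-Jd}\,T^{-2}\,2^{J(d-1)}.\qquad\square$$

**Proof of Theorem 3.** Take a smooth, positive, periodic function equal to $x$ on $[1/4,3/4]$. Let $f$ be $A$ times this function, with $A>0$ so small that $f\in\mathcal B$.

Let $I\subset[1/4,3/4]$ be a dyadic interval of length $h$ and midpoint $x$. Its noise-free Fisz coefficient is $-\sqrt{TA}\,h/(4\sqrt x)$. By Taylor expansion, half the difference between the left and right means of $2\sqrt{Tf}$ on $I$ is
$$-\sqrt{TA}\Big\{\frac h{4\sqrt x}+\frac{h^3}{256\,x^{5/2}}+O(h^5)\Big\}.$$

Fix an integer $L$, to be chosen below, and let $B\subset[1/4,3/4]$ be a dyadic block of $2^L$ pixels with midpoint $x_B$. Recall that $\sqrt T=2^{3J}$. On $B$, the noise-free Haar-Fisz transform therefore equals a constant, plus the pixel averages of $2\sqrt{Tf}$, plus
$$\frac{\sqrt A}{256\,x_B^{5/2}}\,W+o(1),\qquad W=\sum_{I\subset B}(\#I)^3H_I .$$
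Here $\#I$ is the number of pixels in $I$. All limits are as $J\to\infty$, uniformly in $B$.

Some finest level wavelet has a non-zero inner product with a step at $x_B$. Otherwise the filter taps would cancel in consecutive pairs, and the transfer function would have the form $z^k(1-z)G(z^2)$. Orthonormality would force $|G|$ to be constant on the unit circle. Then $G$ would be a monomial and the filter would be Haar's, contradicting $N\ge4$.

Normalise this wavelet to have unit sum of squares. Choose $r_0$ so that its support lies within $2^{r_0-1}$ pixels on either side of $x_B$, and take $L>r_0$. On that support, the terms of $W$ with $\#I\ge2^{r_0}$ add up to
$$\Big(8^L-\sum_{r_0\le r<L}8^r\Big)H_B ,$$
and the other terms are bounded independently of $L$. So the wavelet coefficient of $W$ is non-zero once $L$ is large. Fix such an $L$. The smooth part has coefficient $O(\sqrt T2^{-4J})=o(1)$. Hence the noise-free coefficient $\theta_B$ satisfies $|\theta_B|\asymp1$.

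The observed coefficient $w_B$ depends only on the $2^L$ counts in $B$. Their means tend to infinity, and their ratios tend to one. Linearising the Fisz coefficients shows that, on $B$, the noise in $U$ equals a constant plus $(X_k-\lambda_k)/\sqrt{TAx_B}+o_P(1)$. Thus $w_B-\theta_B$ is asymptotically standard normal. With probability bounded away from zero, $w_B$ and $\theta_B$ have opposite signs. The shrunken value then satisfies $|\hat\theta_B-\theta_B|\ge|\theta_B|$.

Suppose that on this event $|\hat\lambda_k-\lambda_k|\le\zeta\sqrt T$ throughout $B$. Then $\hat\lambda>0$ on $B$. No truncation has occurred inside $B$, since a zero mean is inherited by all descendants. So the $\hat\varphi_I$ with $I\subset B$ are the Fisz coefficients of $\hat\lambda$. These coefficients have gradient $O(T^{-1/2})$ when all entries are of order $T$. Hence $|\hat\theta_B-\theta_B|\lesssim\zeta$, which is impossible for a small fixed $\zeta$.

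Each block therefore contributes at least $cT$ to $E\sum_k(\hat\lambda_k-\lambda_k)^2$. There are $\asymp2^J$ blocks, so
$$E\|\hat f-\bar f\|^2\gtrsim1/T=n^{-6/7}.\qquad\square$$
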